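\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\B}{\mathcal{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Gather}{\textup{\textsc{Gather}}}
\newcommand{\Spread}{\textup{\textsc{Spread}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\CGC}{CGC}
\DeclareMathOperator{\syn}{syn}

\title{Witness-CGC: Byzantine-tolerant Distributed Machine Learning\\ with Optimal Relaying in Multi-Hop Radio Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine-tolerant distributed machine learning (DML) usually relies on a parameter server that inspects the gradients of all $n$ workers. In a multi-hop network, this forces the workers at a bottleneck to forward $\Omega(n)$ gradients among them in each round. Adding the gradients along the way removes the bottleneck, but then a faulty relay can bypass the server's filter. Zhang and Tseng (OPODIS 2020) used overhearing to reduce communication in the single-hop radio network, and left the \textit{multi-hop radio network} as an open problem.

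We solve this problem for every network in which each worker is adjacent to the server or has $k\geq 2f+1$ disjoint paths to it, where $f$ bounds the number of Byzantine workers. Our main theorem determines the exact cost of summing values that workers have announced to their neighbors. It is $1/(k-f)$ transmitted bits per worker for each bit of the sum, asymptotically, and this is optimal even for crash faults. The protocol is deterministic, never errs, runs in polynomial time, and uses no cryptography. It yields an algorithm, Witness-CGC, that computes the same parameters as the single-hop CGC algorithm. In high dimension, each worker transmits only $1+O(1/(k-f))$ times the size of \textit{one} gradient per round. The method extends to trimmed mean and to networks without a server. We also prove that overhearing is essential: on a $3$-connected network with one fault, it reduces the traffic of the busiest worker by a factor of $\Omega(n/\log n)$ compared to every deterministic point-to-point protocol.
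\end{abstract}

\section{Introduction}

Sensors, robots and other battery-powered devices often reach a base station only through one another. When such devices train a model together, they exchange gradients whose dimension $d$ is far larger than the number $n$ of workers. Without faults, the cost of doing so barely depends on the size of the network. Each worker adds its gradient to the partial sums of its children in a spanning tree, and transmits one vector.

Byzantine faults appear to rule out this approach. A robust rule such as the CGC filter of Gupta and Vaidya \cite{GV} compares the gradients and limits the influence of each one \textit{before} adding them. A faulty relay, however, can replace a partial sum by any vector. The standard remedy is to deliver every gradient to the server over redundant routes. If $k$ workers separate most of the network from the server, one of them must then transmit $\Omega(n/k)$ gradients per round.

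Zhang and Tseng \cite{ZT} observed that radio nodes overhear one another, and used this to shorten the messages of the CGC algorithm in a single-hop network. They asked for an extension to multi-hop networks. We show that overhearing has a much larger effect there: it makes in-network addition compatible with Byzantine fault-tolerance.

\medskip\noindent\textbf{Recent Development in Distributed Machine Learning}~~
On incomplete graphs, most Byzantine-tolerant DML algorithms filter locally and gossip, e.g., BRIDGE \cite{FYB}, ClippedGossip \cite{HKJ}, and the robust gossip of Gaucher, Dieuleveut and Hendrikx \cite{GDH}. They transmit one vector per step and need little knowledge of the graph. However, their resilience and their error depend on how well the graph mixes. For example, the guarantee in \cite{GDH} requires the algebraic connectivity of the fault-free subgraph to exceed twice the Byzantine weight in any neighborhood. With unit weights, a long and narrow network violates this condition with a single fault.

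Gradient coding recovers a sum from servers that hold replicated data, e.g., \cite{DRACO,JM,HMYB}. In particular, Jahani-Nezhad and Maddah-Ali \cite{JM} obtained the optimal one-shot cost $d/(k-2f)$ when each summand is held by $k$ nodes. In these works, all nodes talk directly to the receiver. Zhou and Sun \cite{ZS} study the rate of all-reduce on general networks without faults.

\medskip\noindent\textbf{Multi-Hop Radio Network}~~
We use the local broadcast model \cite{Koo,BV,KNV}, in which all neighbors of a node hear the same transmission. The closest result in this model is due to Sundaram and Hadjicostis \cite{SH}. They showed that with connectivity $2f+1$, a generic linear iteration lets a node recover all $n$ inputs, and hence any function of them. This takes up to $n$ transmissions per node \textit{for each coordinate}. Secure aggregation for sensor networks, e.g., \cite{CPS}, has low congestion, but relies on cryptography and detects manipulation instead of correcting it.

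The closest results in coding theory concern network error correction \cite{CY,SKK} and its extension to sums by Wei, Xu and Ge \cite{WXG}. There, the network is acyclic, the sources encode correctly, and the adversary corrupts a bounded number of links. In our problem, every worker is both a source and a relay. A faulty source that encodes an enormous gradient correctly causes no coding error at all, yet it ruins the learning. To our knowledge, no earlier deterministic protocol computes a robust aggregate exactly on all $(2f+1)$-connected networks with a constant number of vectors per worker.

\medskip\noindent\textbf{Main Contributions}~~
Let $k$ be the smallest number of workers whose removal separates some other worker from the server. We call a value \textit{witnessed} at a worker if all its fault-free neighbors hold that value.

\begin{itemize}
\item \textit{The exact cost of a sum.} In every network with $k\geq 2f+1$, the server can compute the sum of witnessed vectors of $m$ symbols while each worker transmits $m/(k-f)+O(nk\sqrt m)$ symbols (Theorem~\ref{thm:relay}). In every such network, $m/(k-f)$ symbols are necessary, even for crash faults. If $k\leq 2f$, the task is impossible (Theorem~\ref{thm:lower}).

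\item \textit{Learning with about one gradient per worker.} Witness-CGC reproduces the single-hop CGC algorithm exactly. For large $d$, each worker transmits $1+O(1/(k-f))$ gradients per round (Theorem~\ref{thm:cgc}), and one gradient is necessary even without faults. The method also computes the coordinate-wise trimmed mean (Corollary~\ref{cor:tm}), and works without a server (Theorem~\ref{thm:allreduce}).

\item \textit{Overhearing is essential.} On the wheel graph with $f=1$, every deterministic point-to-point protocol for robust summation has a worker that sends or receives $\Omega(nd)$ bits. With overhearing, $O(d\log n)$ bits suffice (Theorem~\ref{thm:wheel}).
\end{itemize}

We use overhearing twice. First, a worker never encodes its own gradient. It announces the raw gradient, and its \textit{neighbors} clip and encode it. Second, each worker relays a single stream that serves all routes through it. A faulty worker therefore adds an error of rank one, however many routes it lies on. The neighbors pre-distort what they inject, so that all contributions reach the server as codewords of one linear code and add up.

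The algebraic tools are known. Generic coefficients certify disjoint paths \cite{LLW}, delays handle cycles \cite{KM}, and summation is the transpose of broadcast \cite{RD}. We use Gabidulin codes \cite{Gab} as an outer code, following \cite{SKK}, over a ring as in \cite{KaM}, with the decoder of \cite{Loi}. To raise the rate from $k-2f$ to $k-f$, we adapt the pseudo-basis technique from secure message transmission \cite{KS,SZ}. We prove these tools in the form that we need.

\section{Preliminaries}

This section describes the network, the learning algorithm that we emulate, and two communication tasks.

\subsection{Models}

\noindent\textbf{Multi-Hop Radio Network}~~
The network is a connected undirected graph on $n$ workers and a server $s$. The graph is known when the protocol is set up. A worker is \textit{remote} if it is not adjacent to $s$. We assume that some worker is remote, since otherwise all gradients can be sent directly. Let $k$ be the minimum, over remote workers $v$, of the maximum number of internally node-disjoint paths from $v$ to $s$. By Menger's theorem, some set of $k$ workers separates a remote worker from $s$.

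Nodes follow a fixed collision-free TDMA schedule. The owner of a slot transmits a word from a prefix-free code fixed for that slot, and all its neighbors hear the same word. Silence or a malformed word is read as a default word. Our protocols use only words of fixed length.

\medskip\noindent\textbf{Fault Model}~~
The server is fault-free. An unknown set $\B$ of at most $f$ workers is Byzantine, where $f\geq1$. These workers know all inputs and states, have unlimited computing power, and transmit anything in their own slots. As in \cite{ZT}, they cannot jam or spoof.

\medskip\noindent\textbf{Parameter Server and CGC Filter}~~
In round $t$ of the single-hop CGC algorithm \cite{GV,ZT}, each worker $v$ receives the parameter $w^t$ and reports a gradient $g_v^t$. Let $\theta$ be the $(n-f)$-th smallest of the $n$ Euclidean norms. The server takes a descent step along
\begin{equation}
\CGC(g_1^t,\ldots,g_n^t)=\sum_{v}\clip_\theta(g_v^t),
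\end{equation}
where $\clip_\theta(g)=g$ if $\norm g\leq\theta$, and $\clip_\theta(g)=\theta g/\norm g$ otherwise.

\medskip\noindent\textbf{Witnessed Values}~~
A value is \textit{witnessed at} a node $v$ if every fault-free node among $v$ and its neighbors holds it. Whatever $v$ transmits is witnessed at $v$, even if $v$ is faulty. So is any commonly known function of that transmission. Fix a prime $p\geq n^2$, and call an element of $\FF_p$ a \textit{symbol}. We study two tasks.
\begin{itemize}
\item \Gather: a vector $a_v\in\FF_p^m$ is witnessed at each worker $v$. The server must output $\sum_v a_v$.
\item \Spread: a vector $a\in\FF_p^m$ is witnessed at $s$. Every fault-free worker must output $a$.
\end{itemize}
Nodes have no other information about the inputs. Note that the sum in \Gather{} includes the values witnessed at faulty workers. These workers must not be able to change them.

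\medskip\noindent\textbf{Communication Complexity}~~
The \textit{cost} of a protocol is the largest amount transmitted by any one fault-free worker in any execution. All protocols are deterministic and must be correct in every execution. If the cost is $c$ bits, then a fault-free worker has at most $2^c$ possible transcripts, because its transcripts form a prefix-free set.

\subsection{Assumptions and Notations}

We make no assumption on the cost function or the data.

\begin{assumption}[Connectivity]\label{as:conn}
$k\geq 2f+1$.
\end{assumption}

\begin{assumption}[Fixed-point numbers]\label{as:fixed}
Parameters and gradients have $b\geq\log_2 n$ bits per coordinate. After scaling, a gradient lies in $\{-2^{b-1},\ldots,2^{b-1}-1\}^d$, and $\clip_\theta$ rounds each coordinate toward zero.
\end{assumption}

For learning, we choose a prime $p$ with $n2^b\leq p<2n2^b$. Then $p\geq n^2$, and a sum of $n$ gradients is determined by its value modulo $p$. A symbol takes $\beta=\lceil\log_2p\rceil\leq b+\lceil\log_2n\rceil+1$ bits.

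Let $K=\FF_{p^k}$. A representation of $K$ and a basis $\gamma_1,\ldots,\gamma_k$ over $\FF_p$ are fixed at setup. For an integer $D\geq1$ chosen later, define the rings
\[
R=\FF_p[z]/(z^{D+n}),\qquad S=K[z]/(z^{D+n}).
\]
An element $y\in S$ represents a stream whose $\tau$-th element $y[\tau]$ is the coefficient of $z^\tau$. Multiplication by $z$ delays the stream by one step. Every element of $S$ is a power of $z$ times a unit.

\begin{table}[H]
\centering
\begin{tabular}{|l|l|}
\hline
$n$, $f$, $\B$ & number of workers, bound on faults, set of faulty workers\\ \hline
$k$ & number of disjoint paths from each remote worker to $s$\\ \hline
$d$, $b$, $\beta$ & dimension, bits per coordinate, bits per symbol\\ \hline
$\tilde g_v^t$ & gradient announced by worker $v$ in round $t$\\ \hline
$W_v$ & the $k$ neighbors of $v$ that encode its value\\ \hline
$M$, $P$ & coefficients used by the workers and by the server\\ \hline
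$C_r$ & outer code of length $k$ and dimension $r$\\ \hline
\end{tabular}
\caption{Main notation.}
\end{table}

\section{Our Algorithm: Witness-CGC}

Algorithm~\ref{alg:main} presents Witness-CGC in terms of \Gather{} and \Spread{}. We first explain its three phases, and then implement the two tasks.

\paragraph*{Algorithm Description}\mbox{}

\smallskip\noindent\textbf{Computation Phase}~~
The server distributes $w^t$ with \Spread{}, and each worker computes its gradient.

\smallskip\noindent\textbf{Communication Phase}~~
Each worker transmits its raw gradient once. No one forwards it. Its only purpose is to make the gradient witnessed.

\smallskip\noindent\textbf{Aggregation Phase}~~
The server first learns all norms. For this purpose, let $\nu_v(g)$ be a vector with $n$ segments, whose $v$-th segment holds the base-$p$ digits of $\norm g^2$ and whose other segments are zero. The sum of the vectors $\nu_v(\tilde g_v^t)$ lists all squared norms. The server then distributes the threshold and gathers the sum of the clipped gradients. Both the norm and the clipped gradient of $v$ are computed by the neighbors of $v$.

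\begin{algorithm}[H]
\caption{Witness-CGC, round $t$}\label{alg:main}
\begin{algorithmic}[1]
\State /* Computation Phase */
\State At server: transmit $w^t$; all nodes run \Spread{} on $w^t$
\State At worker $v$: compute the local gradient $g_v^t$
\State /* Communication Phase */
\State At worker $v$: transmit $g_v^t$ \Comment{its neighbors store what they hear as $\tilde g_v^t$}
\State /* Aggregation Phase */
\State Run \Gather{} on $a_v=\nu_v(\tilde g_v^t)$
\State At server: $\theta\gets$ the $(n-f)$-th smallest norm; transmit $\theta^2$; all nodes run \Spread{} on $\theta^2$
\State Run \Gather{} on $a_v=\clip_\theta(\tilde g_v^t)\bmod p$
\State At server: lift the sum to an integer vector and update the parameter
\end{algorithmic}
\end{algorithm}

\paragraph*{Implementation of \Gather{} and \Spread}\mbox{}

\smallskip\noindent
The server already holds $a_v$ for each of its neighbors $v$, and can add these values at the end. Hence we assume in \Gather{} that $a_v=0$ unless $v$ is remote. The \textit{receivers} are the server in \Gather{} and the remote workers in \Spread{}.

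\smallskip\noindent\textbf{Setup}~~
For each remote $v$, fix $k$ internally disjoint paths from $v$ to $s$. Let $W_v$ consist of the $k$ workers that follow $v$ on these paths. Call $M\in\FF_p^{n\times n}$ and $P\in\FF_p^{k\times n}$ \textit{admissible} if $M_{uu'}=0$ whenever $u,u'$ are not adjacent, and column $u$ of $P$ is zero whenever $u$ is remote. Define the matrix of power series
\[
T=P(I-zM)^{-1}=\sum_{\tau\geq0}z^\tau PM^\tau ,
\]
and let $T_v$ be its $k\times k$ submatrix with columns $W_v$.

\begin{lemma}\label{lem:setup}
There are admissible $M,P$ such that, for every remote $v$, some matrix $U_v$ over $\FF_p[[z]]$ satisfies $T_vU_v=z^nI$. The matrices $M$, $P$ and $U_v \bmod z^{D+n}$ can be computed deterministically in polynomial time.
\end{lemma}

\noindent\textbf{Encoding}~~
Let $\Gamma$ be the matrix with entries $\gamma_i^{p^j}$, for $1\leq i\leq k$ and $0\leq j<k$. It is invertible over $K$, because the $\gamma_i$ form a basis \cite[Chapter~2]{LN}. For $1\leq r\leq k$, define the $S$-linear map
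\[
C_r:S^r\to S^k,\qquad C_r(x_0,\ldots,x_{r-1})=\Gamma\,(x_0,\ldots,x_{r-1},0,\ldots,0)^{\top}.
\]
A \textit{block} consists of $rkD$ symbols. We identify it, $\FF_p$-linearly, with a vector in $S^r$ whose entries have degree less than $D$ in $z$. A block $x$ can be read off from $z^nx$.

\smallskip\noindent\textbf{Streaming a Block}~~
In \Gather{}, a block $x_v$ is witnessed at each remote $v$, and the target is $x=\sum_vx_v$. In \Spread{}, the target $x$ is witnessed at $s$.

\textit{Steps for worker $u$}: The worker first computes an injection $\iota_u\in S$ from values that it holds:
\[
\iota_u=\sum_{v:\,u\in W_v}\bigl(U_vC_r(x_v)\bigr)_u\quad\text{in \Gather},\qquad
\iota_u=\bigl(P^\top C_r(x)\bigr)_u\quad\text{in \Spread}.
\]
Here the rows of $U_v$ are indexed by $W_v$. In step $\tau=0,\ldots,D+n-1$ of \Gather{}, it transmits
\begin{equation}\label{eq:stream}
y_u[\tau]=\iota_u[\tau]+\sum_{u'}M_{uu'}\,y_{u'}[\tau-1]\ \in K,
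\end{equation}
where $y_{u'}[\tau-1]$ is what it heard from $u'$ in the previous step, and $y_{u'}[-1]=0$. In \Spread{}, it uses $M^\top$ in place of $M$. Streaming a block costs $k(D+n)$ symbols.

\textit{Steps for a receiver}: In \Gather{}, the server computes $Y=Py$. In \Spread{}, a remote worker $v$ computes $Y=U_v^\top(y_u)_{u\in W_v}$. In both cases, $Y\in S^k$ depends only on streams that the receiver hears.

\smallskip\noindent\textbf{One-Pass Version}~~
Take $r=k-2f$ and $D=\lceil m/(rk)\rceil$. Pad the input with zeros and stream it as one block. Each receiver decodes $Y$ using Lemma~\ref{lem:code}(b) below.

\smallskip\noindent\textbf{Full Version}~~
If $m<k^4$, use the one-pass version. Otherwise take
\[
r=k-f,\qquad \ell=\lceil\sqrt m\,\rceil,\qquad D=\lceil m/(\ell rk)\rceil,
\]
and split the padded input into $\ell$ blocks. Denote the target blocks by $x^{1},\ldots,x^{\ell}$. Define the \textit{syndrome} $\syn(Y)\in S^f$ as the last $f$ entries of $\Gamma^{-1}Y$. The map $\syn$ is $S$-linear, and its kernel is the image of $C_r$.

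\begin{enumerate}
\item \textit{Stream.} Stream all $\ell$ blocks in parallel. Each receiver obtains $Y^1,\ldots,Y^\ell$.
\item \textit{Request.} Using Lemma~\ref{lem:basis} below, each receiver finds a set $A$ of at most $f$ indices and coefficients $\lambda_{ij}\in S$ such that
\begin{equation}\label{eq:basis}
\syn(Y^i)=\sum_{j\in A}\lambda_{ij}\syn(Y^j)\qquad\text{for all } i.
\end{equation}
It transmits the indicator vector of $A$. A request for more than $f$ blocks is read as empty.
\item \textit{Repair.} In \Gather{}, one-pass \Spread{} delivers $A$ to all workers, and one-pass \Gather{} is run on the blocks in $A$. In \Spread{}, one-pass \Gather{} adds the indicator vectors. The server transmits the support $A^*$ of this sum, and one-pass \Spread{} delivers $A^*$ and the blocks in $A^*$. To keep the schedule fixed, the lists are padded to $f$ and $nf$ blocks, respectively.
\item \textit{Decode.} The receiver computes $E^j=Y^j-C_r(z^nx^j)$ for $j\in A$. For each $i$, it obtains $x^i$ from the equation
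\begin{equation}\label{eq:decode}
C_r(z^nx^i)=Y^i-\sum_{j\in A}\lambda_{ij}E^j .
\end{equation}
\end{enumerate}

\section{Correctness and Communication Analysis}

We first analyze \Gather{} and \Spread{}. We then show that Witness-CGC emulates the single-hop algorithm, and finally prove the lower bounds.

\subsection{Relay Rate Analysis}\label{s:relay}

The first lemma describes everything that the adversary can do to a stream. It is the step that fails in a point-to-point network.

\begin{lemma}\label{lem:channel}
Fix the task, the value of $D$, and a fault-free receiver. There are vectors $t_u\in R^k$, one for each worker $u$, such that whenever a block with target $x$ is streamed,
\begin{equation}\label{eq:channel}
Y=C_r(z^nx)+\sum_{u\in\B}t_ue_u\qquad\text{for some } e_u\in S.
\end{equation}
\end{lemma}

\begin{proof}
By local broadcast, each worker $u$ has a single stream $y_u$ that all its neighbors hear. Define $\iota_u$ from the witnessed values for faulty workers as well. Let $e_u[\tau]$ be the left side of Equation~(\ref{eq:stream}) minus its right side, with $M^\top$ in \Spread{}. Then $e_u=0$ for $u\notin\B$.

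In \Gather{}, we have $y=zMy+\iota+e$ in $S^n$. Hence
\[
Y=T\iota+Te=\sum_vT_vU_vC_r(x_v)+Te=C_r(z^nx)+Te ,
\]
and we take $t_u$ to be column $u$ of $T$.

In \Spread{}, we have $y=T^\top C_r(x)+(I-zM^\top)^{-1}e$. Restrict this to the rows $W_v$ and multiply by $U_v^\top$. The first term becomes $(T_vU_v)^\top C_r(x)=C_r(z^nx)$. The second term becomes a fixed matrix over $R$ times $e$, and we take $t_u$ to be its column $u$.
\end{proof}

Call $E\in S^k$ an \textit{$f$-error} if it is a sum of at most $f$ terms $te$ with $t\in R^k$ and $e\in S$. The next two lemmas and Lemma~\ref{lem:setup} are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:code}
\textup{(a)} If $k>f$ and $C_{k-f}(x)$ is an $f$-error, then $x=0$.

\noindent\textup{(b)} If $k>2f$ and $E$ is an $f$-error, then $x\in S^{k-2f}$ can be computed from $C_{k-2f}(x)+E$ in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:basis}
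Given vectors $h^1,\ldots,h^\ell\in S^f$, one can find in polynomial time at most $f$ of them, together with an expression of every $h^i$ as an $S$-linear combination of these.
\end{lemma}

\begin{theorem}\label{thm:relay}
Assume $k\geq2f+1$ and $p\geq n^2$. Both versions of \Gather{} and \Spread{} are correct in every execution, and run in time polynomial in $n$, $m$ and $\log p$. Their costs, in symbols, are at most
\[
\frac{m}{k-2f}+k(n+1)\quad\text{(one-pass)},\qquad\qquad
\frac{m}{k-f}+O\bigl(nk\sqrt m\bigr)\quad\text{(full)}.
\]
\end{theorem}

\begin{proof}
\textbf{One-pass version:} By Lemma~\ref{lem:channel}, $Y$ is $C_{k-2f}(z^nx)$ plus an $f$-error. Lemma~\ref{lem:code}(b) recovers $z^nx$, and hence $x$. The cost is $k(D+n)\leq m/(k-2f)+k(n+1)$. If $m<k^4$, this is at most $k^2\sqrt m+k(n+1)=O(nk\sqrt m)$, which also settles the full version in that case.

\textbf{Correctness of the full version:} Fix a fault-free receiver. We first check that it learns the true block $x^j$ for each $j$ in its set $A$. In \Gather{}, all fault-free workers learn $A$. The requested blocks of $a_v$ are therefore witnessed at $v$, and one-pass \Gather{} returns their sums. In \Spread{}, each request is witnessed at its sender. Since $p>n$, the support $A^*$ is the union of all requests. Thus $A\subseteq A^*$ and $|A^*|\leq nf$.

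Now define $E^i=Y^i-C_r(z^nx^i)$ for \textit{every} $i$, using the true blocks. The vectors $t_u$ in Lemma~\ref{lem:channel} are the same for all blocks. Hence every $E^i$ lies in the $S$-module
\[
\mathcal E=\Bigl\{\sum_{u\in\B}t_ue_u: e_u\in S\Bigr\},
\]
all of whose elements are $f$-errors. The vector $Z=E^i-\sum_{j\in A}\lambda_{ij}E^j$ lies in $\mathcal E$ as well. Since $\syn(E^i)=\syn(Y^i)$ for all $i$, Equation~(\ref{eq:basis}) gives $\syn(Z)=0$. So $Z$ is both a codeword of $C_{k-f}$ and an $f$-error. By Lemma~\ref{lem:code}(a), $Z=0$. This proves Equation~(\ref{eq:decode}), and the receiver finds $z^nx^i$ by applying $\Gamma^{-1}$.

\textbf{Cost of the full version:} Step 1 costs
\[
\ell k(D+n)\leq \frac{m}{k-f}+\ell k(n+1).
\]
A block has $rkD\leq m/\ell+k^2\leq2\sqrt m$ symbols. Steps 2 and 3 consist of a request of length $\ell$ and two one-pass calls, each on at most $\ell+2nf\sqrt m$ symbols. Since $f<k$, everything except the term $m/(k-f)$ is $O(nk\sqrt m)$.

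All computations are matrix operations of polynomial size, or are given by Lemmas~\ref{lem:setup}, \ref{lem:code} and~\ref{lem:basis}.
\end{proof}

In Step 1, a worker can pack the $\ell k$ symbols of each streaming step into one word, wasting at most one bit per step. The full version therefore costs $(m/(k-f)+O(nk\sqrt m))\log_2p$ bits.

\subsection{Proof of Exact Emulation}\label{s:emulation}

\begin{theorem}\label{thm:cgc}
Under Assumptions~\ref{as:conn} and~\ref{as:fixed}, in every round of Witness-CGC, all fault-free workers obtain $w^t$ and the server obtains $\CGC(\tilde g_1^t,\ldots,\tilde g_n^t)$, where $\tilde g_v^t=g_v^t$ for all $v\notin\B$. With the full version, a round costs at most
\begin{equation}\label{eq:cost}
db+\beta\Bigl(\frac{2d}{k-f}+O\bigl(nk\sqrt d\bigr)\Bigr)
\end{equation}
bits. With the one-pass version, it costs at most $db+\beta\bigl(\frac{2d}{k-2f}+O(nk+n\log d)\bigr)$ bits.
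\end{theorem}

\begin{proof}
By Theorem~\ref{thm:relay}, all fault-free workers obtain $w^t$. After the communication phase, $\tilde g_v^t$ is witnessed at $v$ for every $v$, and so is $\nu_v(\tilde g_v^t)$. The first \Gather{} therefore gives the server the exact norms of the vectors $\tilde g_v^t$, and the server computes their CGC threshold $\theta$. All fault-free workers then learn $\theta^2$, so $\clip_\theta(\tilde g_v^t)$ is witnessed at $v$. The second \Gather{} returns the sum of these vectors modulo $p$. Each coordinate of the integer sum lies in $[-n2^{b-1},n2^{b-1})$, so it is determined by its residue.

A worker transmits its raw gradient, which takes $db$ bits, and takes part in two calls of length $d$. A squared norm is at most $d4^{b-1}$, so it has $O(1+\log d)$ digits in base $p$. The other two calls therefore have length $O(n+n\log d)$, and we run them in the one-pass version. Theorem~\ref{thm:relay} gives both bounds.
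\end{proof}

Thus the parameters of Witness-CGC are exactly those of the single-hop algorithm in which each faulty worker $v$ sends $\tilde g_v^t$. Every convergence guarantee for that algorithm, with the same number format, holds unchanged. Neither the diameter nor the spectral gap of the network enters the error or the number of descent steps.

The same argument applies to any rule that accesses the gradients only through sums $\sum_vq_v(\tilde g_v^t)$, where the maps $q_v$ are announced by the server and may depend on earlier answers. An important example is the coordinate-wise trimmed mean, which discards the $f$ smallest and $f$ largest values in each coordinate. When $f/n$ is bounded away from $1/2$, its squared error is $O(f/n)$ times the variance of the fault-free gradients, which is the best possible order \cite{AFGGPS}.

\begin{corollary}\label{cor:tm}
Under Assumptions~\ref{as:conn} and~\ref{as:fixed}, a round of gradient descent with the coordinate-wise trimmed mean can be emulated exactly at a cost of $db+O(b\log n)\bigl(\frac{d}{k-f}+nk\sqrt d\bigr)$ bits.
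\end{corollary}

We can also dispense with the server. If all fault-free workers learn every sum, each of them can perform the server's computation by itself.

\begin{theorem}\label{thm:allreduce}
Consider a $k$-connected radio network of $n$ workers with no server, where $k\geq2f+1$ and $p\geq n^2$. Suppose that $a_v\in\FF_p^m$ is witnessed at each worker $v$. Then all fault-free workers can compute $\sum_va_v$, deterministically and in polynomial time, at a cost of at most $\frac{5m}{k-f}+n^{O(1)}\sqrt m$ symbols.
\end{theorem}

Both proofs are in Appendix~\ref{app:ext}.

\subsection{Communication Complexity}\label{s:lower}

The next theorem applies to each individual network. Together with Theorem~\ref{thm:relay}, it shows that the optimal cost per symbol of \Gather{} and \Spread{} tends to exactly $1/(k-f)$ as $m\to\infty$.

\begin{theorem}\label{thm:lower}
\textup{(a)} If $k\leq2f$, no protocol solves \Gather{}.

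\noindent\textup{(b)} If $k\geq 2f+1$, every protocol for \Gather{} or \Spread{} costs at least $\frac{m}{k-f}\log_2p$ bits, even if faulty workers only stay silent.

\noindent\textup{(c)} Under Assumptions~\ref{as:conn} and~\ref{as:fixed}, consider any protocol in which the server computes $\CGC(g_1,\ldots,g_n)$ when there are no faults. Then every worker transmits at least $db$ bits on some input.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses standard cut arguments; part (a) follows Dolev \cite{Dol}. Since $\beta=O(b)$, part (c) shows that for large $d$, the total cost (\ref{eq:cost}) is within a factor $1+O(1/(k-f))$ of the optimum \textit{without} faults.

\medskip\noindent\textbf{Analysis}~~
Take $n=1000$, $k=7$, $f=3$ and $b=32$, so that $\beta\leq43$. Suppose that seven workers separate $900$ others from the server. Any algorithm that delivers all gradients to the server makes one of the seven transmit at least $900/7>128$ gradients per round. For Witness-CGC, the leading term is below $3.7$ gradients with the one-pass version and below $1.7$ with the full version. These figures include the distribution of $w^t$.

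\medskip\noindent\textbf{The Role of Overhearing}~~
In the \textit{point-to-point} model, each slot belongs to one directed link, so a faulty worker can tell different things to different neighbors. To compare the models fairly, we now charge for listening as well. The \textit{traffic} of a worker is the number of bits that it transmits or listens to.

Consider the wheel whose rim is the cycle $s,1,2,\ldots,n-1$ and whose hub, worker $n$, is adjacent to all other nodes. Here $k=3$, and we take $f=1$. In the \textit{robust sum} problem, each worker holds $g_v\in\{-1,1\}^d$. The server must output a vector within distance $\sqrt d$ of the sum of the fault-free inputs. The CGC filter has this property, because its threshold equals $\sqrt d$ on such inputs.

\begin{theorem}\label{thm:wheel}
Let $n\geq6$ and $d\geq n^2$. On the wheel, the robust sum problem has a deterministic radio protocol in which every worker has traffic $O(d\log n)$. In every deterministic point-to-point protocol, some worker has traffic at least $\lfloor(n-1)/5\rfloor\, d/24$ in some fault-free execution.
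\end{theorem}

\begin{proof}
\textbf{Lower bound:} By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{-1,1\}^d$. Greedy selection therefore gives a set $\mathcal C\subseteq\{-1,1\}^d$ of at least $2^{d/8}$ vectors with pairwise Euclidean distance at least $\sqrt d$.

Divide the first $5q$ rim workers into $q=\lfloor(n-1)/5\rfloor$ consecutive groups of five. For $c\in\mathcal C^q$, give input $c_i$ to the first four workers of group $i$. Give the all-ones vector to all other workers. Let $\Pi(c)$ be the transcript, in the fault-free execution, of all links incident to the server or the hub.

We claim that $\Pi$ is injective. Suppose that $\Pi(c)=\Pi(c')$ with $c\neq c'$. Let $i$ be the first index with $c_i\neq c_i'$, and let $u$ be the fifth worker of group $i$. Build an execution in which the rim workers before $u$ have their inputs from $c'$, those after $u$ have their inputs from $c$, and $u$ is faulty. Worker $u$ behaves toward its predecessor as in the execution for $c'$, and toward its other neighbors as in the execution for $c$.

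The two parts of the rim are joined only through $u$, the hub and the server. By induction on the slots, the first part sees the execution for $c'$, the second part sees the execution for $c$, and the hub and the server see their common transcript. So the server outputs the same vector as in the fault-free execution for $c$. However, the sums of the fault-free inputs in these two executions differ by $4(c_i'-c_i)-g_u$. This vector has norm at least $3\sqrt d$, so no output is within $\sqrt d$ of both sums. This proves the claim.

Hence some $\Pi(c)$ has at least $qd/8$ bits. Each link counted in $\Pi$ is incident to worker $1$, $n-1$ or $n$. One of these three has traffic at least $qd/24$.

\textbf{Upper bound:} Choose a prime $p\in[n^2,2n^2]$. Each rim worker announces its input to its two rim neighbors, and the hub announces its input to the server. Every announcement is read as a vector in $\{-1,1\}^d$. It suffices to compute their sum, which is determined modulo $p$.

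Run Step 1 of full \Gather{} on the rim alone, with $k=2$, $r=1$ and $\ell=n$ blocks. The hub does not listen. Each rim worker transmits $d+O(n^2)$ symbols and listens to two neighbors. The proof of Equation~(\ref{eq:decode}) uses only $k>f$, once the requested blocks are known. If all syndromes vanish, the server decodes with $A=\emptyset$. Otherwise some rim worker is faulty, so the hub is fault-free, and the server needs one block of the sum.

The server names this block through the hub. Each rim worker sends the hub this block of its own announcement and of the announcements of its rim neighbors. For each remote worker, the hub thus has three reports, at most one of which is false. It takes majorities and sends their sum to the server, which decodes by Step 4. If all syndromes vanish, this exchange is run on a dummy block and ignored. A block has at most $d/n+2$ symbols, so the hub also has traffic $O(d)$ symbols.
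\end{proof}

\section{Summary}

We showed that Byzantine-tolerant learning in a multi-hop radio network does not require forwarding individual gradients. With $2f+1$ disjoint paths, witnessed values can be summed at the rate that crash faults already impose. As a result, the CGC algorithm can be emulated exactly with little more than one gradient per worker. Without overhearing, deterministic protocols can need a factor of almost $n$ more traffic. We do not claim this separation for randomized protocols that may err.

Our protocols assume a known topology and a global bound on the number of faults. Two questions remain: (i) whether a constant number of vectors per worker suffices on general graphs when faults are only bounded within each neighborhood, as in \cite{Koo,BV}; and (ii) how far the additive term $O(nk\sqrt m)$ can be reduced at the optimal rate.

\appendix

\section{Proof of the Algebraic Lemmas}\label{app:lemmas}

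\subsection{Proof of Lemma \ref{lem:setup}}

\begin{proof}
Regard the entries of $M$ and $P$ that may be nonzero as variables. Fix a remote worker $v$. Suppose that its $i$-th path has $\tau_i+1$ internal nodes, and put $\tau=\sum_i\tau_i$. The paths are internally disjoint, so $\tau+k\leq n-1$. Let $F_v$ be the coefficient of $z^\tau$ in $\det T_v$. Each monomial of $F_v$ has degree $k$ in $P$ and degree $\tau$ in $M$. Hence $\deg F_v\leq n-1$.

Consider the following assignment $\xi_v$. Set $M_{uu'}=1$ if $u'$ and $u$ are consecutive internal nodes of one of the paths, in this order. Set $P_{iu}=1$ if $u$ is the last internal node of path $i$. Set all other entries to zero. With its columns ordered by path, $T_v$ is then diagonal with entries $z^{\tau_i}$. Thus $F_v(\xi_v)\neq0$.

We find a common nonzero of all $F_v$ by treating the remote workers one at a time. Suppose that $\xi$ works for those treated so far, and let $v$ be the next one. On the line $(1-\lambda)\xi+\lambda\xi_v$, each earlier polynomial is nonzero at $\lambda=0$, and $F_v$ is nonzero at $\lambda=1$. Together, these univariate polynomials have at most $n(n-1)$ roots. As $p\geq n^2$, one of $\lambda=0,\ldots,n^2-1$ works for all of them. Each test computes determinants of polynomial matrices of degree less than $n$, which takes polynomial time.

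For the final assignment, $\det T_v=z^a\epsilon$ with $a<n$ and a unit $\epsilon\in\FF_p[[z]]$. Take $U_v=z^{n-a}\epsilon^{-1}\operatorname{adj}(T_v)$. Its first $D+n$ coefficients can be computed from the first $D+2n$ coefficients of $T_v$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}

\begin{proof}
Let $\varphi:S\to S$ raise each coefficient to the $p$-th power and fix $z$. It is a ring automorphism that fixes $R$. Consider formal polynomials $\Lambda=\sum_j\lambda_jX^j$ over $S$, multiplied by the rule $X\lambda=\varphi(\lambda)X$. Such a polynomial acts on $S$ by $\Lambda(y)=\sum_j\lambda_j\varphi^j(y)$. The action is $R$-linear, and a product acts by composition. For $\Phi_x=\sum_{j<r}x_jX^j$, we have $C_r(x)=(\Phi_x(\gamma_i))_{i\leq k}$.

\textit{Annihilators.} Any $j$ elements $e_1,\ldots,e_j\in S$ are mapped to zero by some monic polynomial of degree $j$. For $j=0$, take $1$. If $\Lambda$ works for the first $j-1$ elements, write $\Lambda(e_j)=z^a\epsilon$ with a unit $\epsilon$. Then $(X-\varphi(\epsilon)\epsilon^{-1})\Lambda$ works for all $j$ elements. By $R$-linearity, all entries of an $f$-error are therefore mapped to zero by one monic polynomial of degree $f$. (If the error has fewer than $f$ terms, add zero terms.)

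(a) Let $\Lambda$ be such a polynomial for the $f$-error $C_{k-f}(x)$. Then $\Lambda\Phi_x$ has degree less than $k$ and vanishes at every $\gamma_i$. Since $\Gamma$ is invertible, $\Lambda\Phi_x=0$. If $\Phi_x$ had a nonzero leading coefficient $x_j$, the coefficient of $X^{f+j}$ in $\Lambda\Phi_x$ would be $\varphi^f(x_j)\neq0$. Hence $x=0$.

(b) Let $Y=C_{k-2f}(x)+E$ with $E=\sum_ut_ue_u$. Search for a monic $\Lambda$ of degree $f$ and a $\Psi$ of degree less than $k-f$ such that
\[
\Lambda(Y_i)=\Psi(\gamma_i),\qquad i=1,\ldots,k.
\]
After expanding in powers of $z$, this is a linear system over $K$ with $k(D+n)$ unknowns. It has a solution: let $\Lambda$ annihilate the entries of $E$, and let $\Psi=\Lambda\Phi_x$.

Take any solution. The polynomial $\Psi-\Lambda\Phi_x$ has degree less than $k-f$. Its vector of values at the $\gamma_i$ is $\sum_ut_u\Lambda(e_u)$, which is an $f$-error. By part (a), $\Psi=\Lambda\Phi_x$. Finally, the coefficient of $X^{f+j}$ in $\Psi$ equals $\varphi^f(x_j)$ plus terms that involve only $\Lambda$ and the $x_{j'}$ with $j'>j$. So the $x_j$ can be computed in decreasing order of $j$.
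\end{proof}

\subsection{Proof of Lemma \ref{lem:basis}}

\begin{proof}
We use induction on the number $f$ of coordinates. The case of no coordinates is trivial. If all first coordinates are zero, delete this coordinate. Otherwise, select a vector $h^j$ whose first coordinate contains the lowest power of $z$. This coordinate divides the first coordinate of every $h^i$. Hence there are $\lambda_i\in S$ such that all vectors $h^i-\lambda_ih^j$ have first coordinate zero. By induction, at most $f-1$ of these vectors generate the rest. The corresponding vectors $h^i$, together with $h^j$, generate all of $h^1,\ldots,h^\ell$. Back substitution gives the coefficients.
\end{proof}

\section{Proofs in Section \ref{s:emulation}}\label{app:ext}

\subsection{Proof of Corollary \ref{cor:tm}}

\begin{proof}
The first two phases are as in Algorithm~\ref{alg:main}. In a given coordinate, let $\alpha$ and $\omega$ be the $(f+1)$-th and $(n-f)$-th smallest announced values. Each can be found by $b$ steps of binary search, where a step counts the announced values that are at most the current midpoint.

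Run all $2d$ searches in parallel, over a prime in $[n^2,2n^2]$. One step consists of a \Gather{} of $2d$ indicators and a \Spread{} of $2d$ comparison outcomes. The indicators are witnessed, because all fault-free nodes know the midpoints.

A final \Gather{} over $\FF_p$ adds the values after clamping them to $[\alpha,\omega]$. Subtracting $f\alpha+f\omega$ gives the trimmed sum. The cost follows from Theorem~\ref{thm:relay} and $\beta=O(b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:allreduce}}

\begin{proof}
Any worker $\rho$ can take the place of the server in our protocols; we call it the \textit{root}. Indeed, every worker not adjacent to $\rho$ has at least $k$ disjoint paths to it, which is all that the constructions use. \Gather{} is correct if its root is fault-free, and the root adds its own value $a_\rho$. Since the schedule is fixed, a faulty root cannot increase the cost.

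One-pass \Spread{} does not involve the root at all. It therefore delivers a value witnessed at $\rho$ even if $\rho$ is faulty. Thus any worker can \textit{publish} a string, by transmitting it and then acting as the root of one-pass \Spread{}. All fault-free workers obtain the same string. In full \Spread{}, let each receiver publish its request. Then all fault-free workers know the same union $A^*$, and the blocks in $A^*$ are witnessed at $\rho$. This variant is also correct for a faulty root, and costs $m/(k-f)+n^{O(1)}\sqrt m$ symbols.

Split each $a_v$ into $m'=\lceil m/(n-f)\rceil$ rows of $n-f$ symbols. Encode each row with a Reed--Solomon code of length $n$, dimension $n-f$ and distance $f+1$, whose positions are indexed by the workers. For each root $\rho$, run \Gather{} on the $m'$ symbols in position $\rho$. The root transmits its result, which is then distributed by the above variant of full \Spread{}.

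All fault-free workers now hold the same $m'$ words. Each word is the encoding of a row of $\sum_va_v$, plus an error supported on $\B$. The syndromes lie in $\FF_p^f$, so all fault-free workers can select the same set of at most $f$ rows whose syndromes span all the others. Every root gathers these rows of the sum in full and publishes them. Since $n>2f$, the majority is correct. This reveals the errors in the selected rows.

No nonzero codeword is supported on $\B$. Hence every linear relation among the syndromes also holds among the errors, and this determines the errors in all rows. The cost is at most
\[
m'+\frac{2nm'}{k-f}+n^{O(1)}\sqrt m\ \leq\ \frac{5m}{k-f}+n^{O(1)}\sqrt m,
\]
because $n-f\geq k-f$ and $n<2(n-f)$.
\end{proof}

\section{Proof in Section \ref{s:lower}}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $X$ be a set of $k$ workers that separates a remote worker $v$ from $s$. Let $V$ be the component of $v$ after removing $X$. In \Gather{}, we set $a_u=0$ for all $u\neq v$. Only nodes in $V\cup X$ hold $a_v$.

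(a) Partition $X$ into $X_0$ and $X_1$, each of size at most $f$. Fix two distinct values $a^0,a^1$. Build a system with two copies $V_0,V_1$ of $V$ and one copy of every other node, all following the protocol. For $i\in\{0,1\}$, the nodes of $V_i\cup X_i$ use $a_v=a^i$, and the nodes of $X_i$ listen to the copy $V_i$. Both copies of $V$ hear their neighbors in all of $X$. All other links are unchanged.

For each $i$, this system describes a legal execution of the real network. In it, $V$ behaves as $V_i$, the witnessed value is $a^i$, and the workers in $X_{1-i}$ are faulty and simulate $V_{1-i}$. Every node of $X$ has a single transcript, so local broadcast is respected. The server has the same view in both executions, but must output different sums.

(b) Let $f$ workers of $X$ stay silent. In \Gather{}, no node in the server's component holds $a_v$. The server's output is therefore determined by the transcripts of the other $k-f$ workers of $X$. The output takes $p^m$ values, so a cost of $c$ bits satisfies $2^{c(k-f)}\geq p^m$. In \Spread{}, no node of $V$ holds $a$, and the same argument applies to the output of $v$.

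(c) Fix any worker $u$. Give every other worker the gradient whose coordinates all equal $-2^{b-1}$, which has the largest possible norm. Since $n-f\geq2$, the threshold equals this norm and nothing is clipped. The output then determines $g_u$, and is itself determined by the transcript of $u$. Hence $u$ has at least $2^{db}$ transcripts, one of which has at least $db$ bits.
\end{proof}

\end{document}
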